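# ON THE CONTINUOUS PARAMETRIZATION OF EFFICIENT SOLUTIONS TO STRICTLY MONOTONE GENERALIZED SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper, we construct an exact continuous parametrization of the efficient solution set of a parametric generalized system. The ordering cone $C$ is closed and has a base, but its interior may be empty. The bifunction is continuous, $C$-convex in its second variable and $C$-monotone, and one of its strictly positive scalarizations is strictly monotone. The feasible sets are compact and convex and vary continuously. For variational inequalities in reflexive Banach spaces with a uniformly monotone scalarization, they may instead be Mosco continuous closed convex sets. Under these assumptions, the efficient solution mapping is a union of continuous single-valued mappings indexed by sequences of weights, every continuous selection on a closed set of parameters extends to all parameters, and the efficient and proper efficient solution sets are absolute retracts. We also show that the upper semicontinuity asserted by Chen and Li for these sets fails. For compact feasible sets in a normed space and a generating cone in a Banach space, we determine when the efficient solution mapping is upper semicontinuous under all admissible perturbations.

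**Key words:** *efficient solutions, parametric generalized systems, scalarization, continuous selections, absolute retracts, semicontinuity*

**Mathematics Subject Classification:** *49K40, 90C29, 90C31, 54C55, 54C65*

---

## 1 Introduction

Scalarization is a principal tool in the stability theory of vector equilibrium problems, which are also called generalized systems. Under strict monotonicity, each weight in the dual cone determines one solution, and this solution depends continuously on the parameter. The weak efficient solution set is exactly the union of these solutions. Gong [11] derived its lower semicontinuity from this fact. Similar formulas hold for several proper efficient solution sets [10], and they also describe the Pareto sets of strongly convex problems [14].

The efficient solution set has no such formula. It need not be closed, and it may contain improper solutions, which solve no strictly positive scalarization. Gong and Yao [12, 13] replaced the formula by a density theorem of Arrow–Barankin–Blackwell type [1], and obtained connectedness and lower semicontinuity for ordering cones with nonempty interior. Chen and Li [4] removed a uniform compactness assumption from the semicontinuity theorem. They also stated that the efficient solution mapping and four proper efficient solution mappings are upper semicontinuous. Further sufficient conditions for lower semicontinuity can be found in [5, 18, 24], and connectedness results for strongly monotone vector variational inequalities in [17]. A density theorem, however, does not tell whether an improper solution can be continued when the parameter moves. It does not even tell whether such a solution can be joined to the other solutions by a path.

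More is known for efficient points of a fixed convex set. Peleg [22] proved contractibility in finite dimensions, and Luc [19] obtained versions in normed spaces under additional hypotheses. Makarov and Rachkovski [20] proved arcwise connectedness for compact convex sets and cones admitting a strictly positive functional.

In this paper, we supply an exact formula for the efficient solution set. We assume that the system is continuous, convex and monotone with respect to a closed cone with a base, and that one strictly positive scalarization is strictly monotone. For the Pareto order, one strictly monotone criterion is enough. The cone need not have interior points. The feasible sets are compact, convex and continuous in the parameter, except in a second setting for variational inequalities in reflexive spaces, where uniform monotonicity replaces compactness. These are conditions (A) and (B) of Section 2. Under either of them, we prove that the efficient solution set is

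$$V(\mu)=\{P(w,\mu,\infty)\mid w\in W^\infty\}.$$

Here $W^\infty$ is a fixed convex set of sequences of weights, and $P$ is an explicit, sequentially continuous mapping. Moreover, every continuous family of efficient solutions over a metric space comes from a continuous family of sequences (Theorem 3.3).

Consequently, the efficient solution mapping satisfies the conclusion of Michael's extension theorem for selections [21], although its values need be neither convex nor closed (Theorem 4.1). Its values are absolute retracts, so they are contractible and locally contractible. The same holds for the proper efficient solution mappings. It also holds for the efficient points of compact convex sets in a separable Banach space, with respect to any closed convex pointed cone (Corollary 4.3). To our knowledge, the parametrization and the extension theorem are new even under the hypotheses of [4] in finite dimensions.

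The upper semicontinuity statements in Theorems 3.3 and 5.1–5.3 of [4] are incorrect. We give a counterexample and prove that they become true in the Hausdorff sense. Under (A), for a normed decision space and a generating cone in a Banach space, we also characterize the systems at which the efficient solution mapping is upper semicontinuous under all admissible perturbations (Theorem 5.4).

Two ingredients of the proofs are classical. Lemma 3.1(ii) is a dual form of the usual efficiency test, see Benson [2], and our use of partitions of unity follows Michael [21]. The main new step is to follow a possibly unbounded path of weights and to stop it at a time that depends continuously on all the data. We do not treat merely monotone systems, for which the conclusions can fail (Remark 4.6).

The paper proceeds as follows. Section 2 states the problem and the assumptions. Section 3 constructs the parametrization. Sections 4 and 5 deal with continuous selections and upper semicontinuity, respectively.

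## 2 Preliminaries

In what follows, $X$ is a real Hausdorff topological vector space, $Y$ is a real Hausdorff locally convex space and $\Lambda$ is a metric space. The dual $Y^*$ carries the topology of uniform convergence on bounded sets. Let $C\neq\{0\}$ be a closed convex cone in $Y$, and put

$$C^*=\{f\in Y^*\mid f\ge 0\text{ on }C\},\qquad C^\sharp=\{f\in Y^*\mid f>0\text{ on }C\setminus\{0\}\}.$$

We assume that $C^\sharp\ne\emptyset$, that is, $C$ has a base. In particular, $C$ is pointed. We do not assume that $\operatorname{int}C\neq\emptyset$.

Let $A:\Lambda\to2^X$ have nonempty values, and let $F(x,y,\mu)\in Y$ be defined for $\mu\in\Lambda$ and $x,y\in A(\mu)$. The efficient, weak efficient and $f$-efficient solution sets of the parametric generalized system (PGS) are

$$V(\mu)=\{x\in A(\mu)\mid F(x,y,\mu)\notin -C\setminus\{0\},\ \forall y\in A(\mu)\},$$

$$V_W(\mu)=\{x\in A(\mu)\mid F(x,y,\mu)\notin -\operatorname{int}C,\ \forall y\in A(\mu)\},$$

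$$V_f(\mu)=\{x\in A(\mu)\mid f(F(x,y,\mu))\ge0,\ \forall y\in A(\mu)\}.$$

Thus $V_W=A$ if $\operatorname{int}C=\emptyset$. We write

$$D(x,y,\mu)=-F(x,y,\mu)-F(y,x,\mu).$$

A mapping $\psi$ on a convex set is $C$-convex if $t\psi(x)+(1-t)\psi(y)-\psi(tx+(1-t)y)\in C$ for all $x,y$ and $t\in[0,1]$.

**Definition 2.1.** Let $S:\Lambda\to2^X$ and $\mu_0\in\Lambda$.

(i) $S$ is lower semicontinuous (l.s.c) at $\mu_0$ if each open set meeting $S(\mu_0)$ meets $S(\mu)$ for all $\mu$ near $\mu_0$. It is upper semicontinuous (u.s.c) at $\mu_0$ if each open set containing $S(\mu_0)$ contains $S(\mu)$ for all $\mu$ near $\mu_0$. It is continuous if it has both properties.

(ii) $S$ is H-l.s.c (resp. H-u.s.c) at $\mu_0$ if, for each neighborhood $U$ of $0$, we have $S(\mu_0)\subset S(\mu)+U$ (resp. $S(\mu)\subset S(\mu_0)+U$) for all $\mu$ near $\mu_0$. It is H-continuous if it has both properties.

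(iii) $S$ has the *extension property* if the following holds for every metric space $Z$, every closed set $Z_0\subset Z$ and every continuous $\lambda:Z\to\Lambda$. Each continuous $\sigma:Z_0\to X$ with $\sigma(z)\in S(\lambda(z))$ has a continuous extension $\bar\sigma:Z\to X$ with $\bar\sigma(z)\in S(\lambda(z))$.

Property (iii) is the softness of the projection of the graph of $S$ onto $\Lambda$, in the sense of Shchepin [23], tested on metric spaces.

We work under either of two sets of conditions.

**Condition (A).**

(A1) $A$ is continuous and has compact convex values;

(A2) $F$ is jointly continuous on its domain;

(A3) $F(x,x,\mu)=0$, and $F(x,\cdot,\mu)$ is $C$-convex on $A(\mu)$;

(A4) $D(x,y,\mu)\in C\setminus\{0\}$ whenever $x\ne y$.

The hypotheses of [4, Lemma 3.1] imply (A). They require $D(x,y,\mu)\in\operatorname{int}C$ for $x\neq y$.

**Condition (B).** The space $X$ is a reflexive Banach space with its norm topology, $Y$ is normed, and:

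(B1) $A$ has closed convex values and is Mosco continuous. That is, whenever $\mu_k\to\mu$, every point of $A(\mu)$ is a norm limit of points $y_k\in A(\mu_k)$, and every weak limit of points $y_k\in A(\mu_k)$ belongs to $A(\mu)$;

(B2) $F(x,y,\mu)=T(x,\mu)(y-x)$, where $T$ is continuous from the graph of $A$ into $L(X,Y)$ with the operator norm;

(B3) $D(x,y,\mu)\in C$, and there are $f_0\in C^\sharp$ and a nondecreasing function $\omega$, with $\omega(0)=0$ and $\omega(t)>0$ for $t>0$, such that $f_0(D(x,y,\mu))\ge\omega(\|x-y\|)$ for all $\mu\in\Lambda$ and $x,y\in A(\mu)$.

Under (A), we fix any $f_0\in C^\sharp$. In both cases, we set

$$W=f_0+C^*,\qquad V_0(\mu)=\bigcup_{f\in W}V_f(\mu).$$

The set $W$ is convex and contained in $C^\sharp$. Hence $V_0(\mu)\subset V(\mu)$.

Let $V_G$, $V_H$, $V_S$ and $V_{c-B}$ be the globally, Henig, super and cone-Benson efficient solution mappings of [4, Section 5]. Henig efficiency refers to a fixed base $M$ of $C$. Whenever $V_S$ is mentioned, $C$ is assumed to have a bounded base. We need only the following fact about these mappings.

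**Proposition 2.2.** *Suppose that (A) or (B) holds, and let $S$ be one of $V_G,V_H,V_S,V_{c-B}$. Then $f_0$ can be chosen so that $V_0(\mu)\subset S(\mu)\subset V(\mu)$ for all $\mu$.*

*Proof.* The sets $F(x,A(\mu),\mu)+C$ are convex. Hence, by [10, Theorem 2.1], the first three mappings equal $\bigcup_{f\in\Omega}V_f$, where $\Omega$ is, respectively,

$$C^\sharp,\qquad \{f\in C^\sharp\mid \inf\nolimits_M f>0\},\qquad \operatorname{int}C^*.$$

Each of these sets is nonempty and satisfies $\Omega+C^*\subset\Omega\subset C^\sharp$. Add an element of $\Omega$ to $f_0$. This preserves (B3) and gives $W\subset\Omega$.

A point $x\in A(\mu)$ is cone-Benson efficient if the closed cone generated by $F(x,A(\mu),\mu)+C$ meets $-C$ only at $0$. Such a point is efficient. If $x\in V_f(\mu)$ with $f\in C^\sharp$, then $f$ is nonnegative on that cone and negative on $-C\setminus\{0\}$. Thus $x\in V_{c-B}(\mu)$. □

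## 3 Parametrization of the Efficient Solution Set

For $x\in A(\mu)$, put $A_x(\mu)=A(\mu)$ under (A), and $A_x(\mu)=\{y\in A(\mu)\mid\|y-x\|\le1\}$ under (B). This set is convex, and it is compact under (A) and weakly compact under (B). For $f\in C^*$, define the gap

$$g(x,f,\mu)=\max_{y\in A_x(\mu)}\big(-f(F(x,y,\mu))\big).$$

The gap is nonnegative and sublinear in $f$. It vanishes if and only if $x\in V_f(\mu)$.

In the next lemma, it is essential that the estimates hold uniformly on the unbounded set $W$.

**Lemma 3.1.** *Suppose that (A) or (B) holds. Let $\mu\in\Lambda$ and $x\in A(\mu)$.*

(i) *For each $f\in W$, the set $V_f(\mu)$ consists of one point $z=p(f,\mu)$, and*

$$f_0(D(x,z,\mu))\le f(D(x,z,\mu))\le g(x,f,\mu)\quad\text{under (A)},\tag{3.1}$$

$$\omega(\min\{1,\|x-z\|\})\le g(x,f,\mu)\quad\text{under (B)}.\tag{3.2}$$

(ii) *$x\in V(\mu)$ if and only if $\inf_{f\in W}g(x,f,\mu)=0$.*

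*Proof.* We omit $\mu$ from the notation.

(i) Under (A), the function $-f(F(x,y))$ is continuous, concave in $y$ and zero on the diagonal. Ky Fan's inequality [9] gives a point $z\in V_f$. Since $f(F(z,x))\ge0$, we have

$$f(D(x,z))\le-f(F(x,z))\le g(x,f).$$

Since $f-f_0\in C^*$ and $D(x,z)\in C$, (3.1) follows.

Under (B), the operator $f\circ T$ is continuous and monotone. If $\|x-y\|\ge n$, divide $[x,y]$ into $n$ equal segments and apply (B3) to each. This gives $f(D(x,y))\ge n^2\omega(1)$, so the operator is coercive. The Hartman–Stampacchia theorem [15] gives $z\in V_f$. Choose $y\in[x,z]$ with $\|y-x\|=\min\{1,\|z-x\|\}$. By monotonicity,

$$f(T(y)(x-z))\ge f(T(z)(x-z))\ge0.$$

Hence $f(F(y,x))\ge0$, and $\omega(\|x-y\|)\le f(D(x,y))\le g(x,f)$. This is (3.2).

In both cases, taking $x\in V_f$ in the estimate proves uniqueness.

(ii) Suppose that $x\notin V$. Then $F(x,y)\in-C\setminus\{0\}$ for some $y\in A_x$, where under (B) we shorten $y-x$ if necessary. Hence $g(x,f)\ge-f_0(F(x,y))>0$ for all $f\in W$.

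Conversely, let $x\in V$ and $y\in A_x$. Either $F(x,y)=0$ or $F(x,y)\notin-C$. In the second case, separation gives $h\in C^*$ with $h(F(x,y))>0$, and $(f_0+th)(F(x,y))\geq 0$ for large $t$. Thus $\sup_{f\in W}f(F(x,y))\ge0$ for every $y\in A_x$.

The function $f(F(x,y))$ is affine in $f$. In $y$, it is convex and continuous for a topology in which $A_x$ is compact. The minimax theorem [8] therefore yields

$$-\inf_{f\in W}g(x,f)=\sup_{f\in W}\min_{y\in A_x}f(F(x,y))=\min_{y\in A_x}\sup_{f\in W}f(F(x,y))\ge0.\qquad\square$$

**Lemma 3.2.** *Suppose that (A) or (B) holds. Let $\mu_k\to\mu$, $x_k\in A(\mu_k)$ and $x\in A(\mu)$. All functionals below belong to $W$.*

(i) *If $x_k\to x$ and $f_k\to f$, then $g(x_k,f_k,\mu_k)\to g(x,f,\mu)$.*

(ii) *If $x_k\to x$ and $g(x_k,f_k,\mu_k)\to0$, then $p(f_k,\mu_k)\to x$. The sequence $\{f_k\}$ need not be bounded.*

(iii) *If $f_k\to f$, then $p(f_k,\mu_k)\to p(f,\mu)$.*

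(iv) *Suppose that $f_{j,k}\to f_j$ as $k\to\infty$ for each $j$, and that*

$$\varepsilon_j:=\limsup_{k\to\infty}g(x_k,f_{j,k},\mu_k)\to0\quad\text{as }j\to\infty.$$

*Then $\{x_k\}$ and $\{p(f_j,\mu)\}$ converge to the same point, and this point belongs to $V(\mu)$.*

*Proof.* Assume (A). Since $A$ is u.s.c with compact values, the set $A(\mu)\cup\bigcup_kA(\mu_k)$ is compact. Every cluster point of a sequence $y_k\in A(\mu_k)$ lies in $A(\mu)$, see [4, Proposition 2.2]. Such a sequence converges as soon as it has only one cluster point.

The triples $(y,y',\nu)$ with $\nu\in\{\mu,\mu_1,\mu_2,\dots\}$ and $y,y'\in A(\nu)$ also form a compact set. Thus $F$ is bounded on them, and $f_k\to f$ implies

$$\sup_{y\in A(\mu_k)}|g(y,f_k,\mu_k)-g(y,f,\mu_k)|\to0.\tag{3.3}$$

For fixed $f$, the function $g(\cdot,f,\cdot)$ is continuous on the graph of $A$ by Berge's maximum theorem [3]. Together with (3.3), this proves (i).

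Let $z$ be a cluster point of $\{p(f_k,\mu_k)\}$. In case (ii), (3.1) gives $f_0(D(x,z,\mu))\le0$, so $z=x$ by (A4). In case (iii), (3.3) gives $g(z,f,\mu)=0$, so $z=p(f,\mu)$.

For (iv), let $z$ be a cluster point of $\{x_k\}$. By (3.3), $g(z,f_j,\mu)\le\varepsilon_j$ for every $j$. Lemma 3.1(ii) gives $z\in V(\mu)$, and assertion (ii) gives $p(f_j,\mu)\to z$. Hence $z$ is the only cluster point.

Now assume (B). In case (i), $f_k\circ T(x_k,\mu_k)\to f\circ T(x,\mu)$ in the norm of $X^*$. Every subsequence of maximizers $y_k\in A_{x_k}(\mu_k)$ has a further subsequence converging weakly to a point of $A_x(\mu)$. Thus $\limsup g(x_k,f_k,\mu_k)\le g(x,f,\mu)$. Conversely, given $y\in A_x(\mu)$, choose $y_k\in A(\mu_k)$ with $y_k\to y$. The points

$$x_k+\frac{y_k-x_k}{\max\{1,\|y_k-x_k\|\}}\in A_{x_k}(\mu_k)$$

converge to $y$. This gives the opposite inequality for the lower limit.

Assertion (ii) follows from (3.2). For (iii), choose points of $A(\mu_k)$ converging to $p(f,\mu)$, and apply (i) and (ii).

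In case (iv), (3.2) and (iii) imply

$$\lim_{j\to\infty}\limsup_{k\to\infty}\|x_k-p(f_j,\mu)\|=0.$$

Both sequences are therefore Cauchy and have a common limit $z\in A(\mu)$. By (i), $g(z,f_j,\mu)=\varepsilon_j$. Hence $z\in V(\mu)$ by Lemma 3.1(ii). □

Let $W^\infty$ be the set of all sequences $w=(w_0,w_1,\dots)$ in $W$, with the product topology. It is a convex subset of a locally convex space, and it is metrizable when $Y$ is normed. Our main result is the following.

**Theorem 3.3.** *Suppose that (A) or (B) holds. There is a sequentially continuous mapping $P:W^\infty\times\Lambda\times[0,\infty]\to X$ with the following properties.*

(i) *$P(w,\mu,\tau)\in V(\mu)$ for all $(w,\mu,\tau)$, and $P(w,\mu,\tau)\in V_0(\mu)$ if $\tau<\infty$. If $w=(f,f,\dots)$, then $P(w,\mu,\tau)=p(f,\mu)$.*

(ii) *Let $Z$ be a metric space, and let $\lambda:Z\to\Lambda$ and $\sigma:Z\to X$ be continuous with $\sigma(z)\in V(\lambda(z))$. Then there is a continuous $w:Z\to W^\infty$ such that*

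$$\sigma(z)=P(w(z),\lambda(z),\infty),\quad\forall z\in Z.$$

*In particular, each $P(w,\cdot,\infty)$ is continuous on $\Lambda$, and*

$$V(\mu)=\{P(w,\mu,\infty)\mid w\in W^\infty\},\quad\forall\mu\in\Lambda.\tag{3.4}$$

*Proof.* We divide the proof into four steps. Write $[a]_+=\max\{a,0\}$.

*Step 1. The stopping time.* Given $w\in W^\infty$ and $\mu\in\Lambda$, interpolate the weights by

$$w[i+s]=(1-s)w_i+sw_{i+1},\qquad i=0,1,\dots,\quad 0\le s\le1.$$

For $t\ge0$, put $x(t)=p(w[t],\mu)$ and

$$v(t)=\max_{0\le s\le t}\ \max_{j\ge1}\ [s-j]_+\,\Big[g(x(s),w_{j-1},\mu)-\frac1j\Big]_+ .$$

Only the integers $j<t$ contribute. By Lemma 3.2(i) and (iii), the inner maximum is sequentially continuous in $(s,w,\mu)$. Hence $v$ is sequentially continuous in $(t,w,\mu)$. It is nondecreasing in $t$ and vanishes for $t\le1$. Define

$$\theta(w,\mu)=\sup\{t\ge0\mid t\,v(t)\le1\}\in[1,\infty].$$

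The function $t\,v(t)$ is strictly increasing wherever it is positive. Thus $t\,v(t)<1$ for $t<\theta$, and $t\,v(t)>1$ for $t>\theta$. For fixed $t$, either strict inequality holds eventually along any sequence converging to $(w,\mu)$. Consequently, $\theta$ is sequentially continuous as a mapping into $[1,\infty]$.

For every finite $t$ with $j+1\le t\le\theta$, the definition of $v$ gives

$$g(x(t),w_{j-1},\mu)\le\frac1j+\frac1t.\tag{3.5}$$

*Step 2. Definition of $P$.* Suppose that $\theta=\infty$. By (3.5) and Lemma 3.2(iv), the limit

$$x(\infty):=\lim_{k\to\infty}p(w_k,\mu)$$

exists and belongs to $V(\mu)$. By Lemma 3.2(i), (3.5) then also holds for $t=\infty$, with $1/\infty=0$. Hence we may define, in all cases,

$$P(w,\mu,\tau)=x\big(\min\{\theta(w,\mu),\tau\}\big).$$

Assertion (i) is now clear.

*Step 3. Continuity.* Let $(w^k,\mu_k,\tau_k)\to(w,\mu,\tau)$, and write $x_k=P(w^k,\mu_k,\tau_k)$. By Step 1,

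$$t_k:=\min\{\theta(w^k,\mu_k),\tau_k\}\to t:=\min\{\theta(w,\mu),\tau\}.$$

If $t<\infty$, then $w^k[t_k]\to w[t]$, and Lemma 3.2(iii) gives $x_k\to P(w,\mu,\tau)$. If $t=\infty$, then (3.5) gives

$$\limsup_{k\to\infty}g(x_k,w^k_{j-1},\mu_k)\le\frac1j,\quad\forall j\ge1.$$

By Lemma 3.2(iv), $x_k\to\lim_jp(w_j,\mu)=P(w,\mu,\tau)$.

*Step 4. Proof of (ii).* Put $\gamma(z,f)=g(\sigma(z),f,\lambda(z))$. This function is continuous in $z$ and convex in $f$, and $\inf_{f\in W}\gamma(z,f)=0$ by Lemma 3.1(ii).

We construct continuous mappings $\delta_j:Z\to(0,\frac1{j+1}]$ and $w_j:Z\to W$, for $j\geq0$, such that $\delta_0\ge\delta_1\ge\cdots$,

$$\gamma(z,w_j(z))<\delta_j(z),\tag{3.6}$$

and, for all $j\ge1$ and $f\in W$,

$$\gamma(z,f)<\delta_j(z)\ \Longrightarrow\ g\big(p(f,\lambda(z)),w_{j-1}(z),\lambda(z)\big)<\frac1j.\tag{3.7}$$

Start with $\delta_0=1$. Suppose that $\delta_j$ is given. The open sets $\{z\mid\gamma(z,f)<\delta_j(z)\}$, $f\in W$, cover $Z$. Take a locally finite partition of unity $\{\phi_f\}$ subordinate to this cover, and put

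$$w_j(z)=\sum_f\phi_f(z)f.$$

This mapping is continuous, and convexity gives (3.6).

Suppose next that $\delta_{j-1}$ and $w_{j-1}$ are given. We claim that each $\bar z\in Z$ has an open neighborhood $U$ on which (3.7) holds with some constant $\eta_U>0$ in place of $\delta_j$. Otherwise, there are $z_k\to\bar z$ and $f_k\in W$ with $\gamma(z_k,f_k)\to0$ and

$$g\big(p(f_k,\lambda(z_k)),w_{j-1}(z_k),\lambda(z_k)\big)\ge\frac1j.$$

By Lemma 3.2(ii), $p(f_k,\lambda(z_k))\to\sigma(\bar z)$. Lemma 3.2(i) then gives $\gamma(\bar z,w_{j-1}(\bar z))\ge1/j$, contrary to (3.6) for the index $j-1$. This proves the claim.

Take a locally finite partition of unity $\{\phi_U\}$ subordinate to these neighborhoods, and set

$$\delta_j=\min\Big\{\sum_U\eta_U\phi_U,\ \delta_{j-1},\ \frac1{j+1}\Big\}.$$

At each $z$, we have $\delta_j(z)\le\eta_U$ for some $U$ containing $z$. Thus (3.7) holds, and the construction is complete.

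Fix $z$, and let $w=(w_0(z),w_1(z),\dots)$ and $\mu=\lambda(z)$. If $s\ge j$, then $w[s]$ is a convex combination of terms with indices at least $j$. Hence $\gamma(z,w[s])<\delta_j(z)$ by (3.6). By (3.7), $v$ vanishes identically, so $\theta(w,\mu)=\infty$. Finally, $\gamma(z,w_j(z))\to0$, and Lemma 3.2(ii) gives

$$P(w,\mu,\infty)=\lim_{j\to\infty}p(w_j(z),\mu)=\sigma(z).$$

This proves (ii). Taking $Z$ to be one point gives (3.4). □

Example 5.2 shows that $W^\infty$ cannot be replaced in (3.4) by a $\sigma$-compact set of parameters, even for three criteria.

## 4 Continuous Selections of Efficient and Proper Efficient Solution Sets

**Theorem 4.1.** *Suppose that (A) or (B) holds. Every mapping $S$ with $V_0(\mu)\subset S(\mu)\subset V(\mu)$ for all $\mu$ has the extension property. The extension can be chosen so that $\bar\sigma(z)\in V_0(\lambda(z))$ for all $z\notin Z_0$. In particular, $V$, $V_G$, $V_H$, $V_{c-B}$ and, if $C$ has a bounded base, $V_S$ have the extension property.*

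*Proof.* Let $Z,Z_0,\lambda,\sigma$ be as in Definition 2.1(iii). If $Z_0=\emptyset$, take $\bar\sigma(z)=p(f_0,\lambda(z))$. Otherwise, Theorem 3.3(ii) gives a continuous $w:Z_0\to W^\infty$ with $\sigma(z)=P(w(z),\lambda(z),\infty)$.

By Dugundji's theorem [6], a continuous mapping from a closed subset of a metric space into a convex subset of a locally convex space extends continuously to the whole space, with values in the same convex set. Let $\bar w:Z\to W^\infty$ extend $w$, and put

$$\bar\sigma(z)=P\Big(\bar w(z),\lambda(z),\frac1{\operatorname{dist}(z,Z_0)}\Big),$$

where $1/0=\infty$. This mapping is sequentially continuous on a metric space, hence continuous. It agrees with $\sigma$ on $Z_0$. For $z\notin Z_0$, Theorem 3.3(i) gives $\bar\sigma(z)\in V_0(\lambda(z))\subset S(\lambda(z))$. The last assertion follows from Proposition 2.2. □

**Corollary 4.2.** *Suppose that (A) or (B) holds, and let $S$ be as in Theorem 4.1.*

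(i) *Through every point of the graph of $S$ passes a continuous selection of $S$ defined on all of $\Lambda$. Hence $S$ is l.s.c. Under (A), it is also H-l.s.c.*

(ii) *Every set $S(\mu)$ is an absolute retract for metrizable spaces. In particular, it is contractible and locally contractible.*

(iii) *For every $\mu$, there is a continuous $H:V(\mu)\times[0,1]\to V(\mu)$ such that $H(x,0)=x$ and $H(x,t)\in V_0(\mu)$ for $t>0$. In particular, $V(\mu)\subset\operatorname{cl}V_0(\mu)$.*

*Proof.* (i) Apply Theorem 4.1 with $Z=\Lambda$ and a singleton $Z_0$. An l.s.c mapping with relatively compact values is H-l.s.c [4, Proposition 2.3(ii)].

(ii) Under (A), the diagonal of $A(\mu)\times A(\mu)$ is the zero set of the continuous function $f_0\circ D$. A compact Hausdorff space with a $G_\delta$ diagonal is metrizable [7]. Thus $A(\mu)$ is metrizable under either condition. Theorem 4.1 with constant $\lambda$ says that $S(\mu)$ is an absolute extensor for metric spaces. A metrizable space with this property is an absolute retract, and it is contractible and locally contractible [16].

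(iii) Apply Theorem 4.1 to $V$ with $Z=V(\mu)\times[0,1]$, $Z_0=V(\mu)\times\{0\}$, $\lambda\equiv\mu$ and $\sigma(x,0)=x$. □

We now turn to efficient points of convex sets. Here no strict convexity is needed, because the problem can be rewritten as a system satisfying (A) or (B). For a set $Q$ and a cone $K$, let

$$\operatorname{Min}(Q,K)=\{x\in Q\mid Q\cap(x-K)=\{x\}\}.$$

**Corollary 4.3.** *In each of the following cases, $\mu\mapsto\operatorname{Min}(Q(\mu),K)$ has the extension property, and its values are absolute retracts in the norm topology.*

(i) *$K$ is a closed convex pointed cone in a separable Banach space, and $Q$ is continuous with nonempty compact convex values.*

(ii) *$K$ is the nonnegative cone of $L^r$ for a $\sigma$-finite measure, $2\le r<\infty$, and $Q$ is Mosco continuous with nonempty closed convex values contained in $K$.*

*Proof.* (i) Let $\{h_j\}$ be weak$^*$ dense in the intersection of $K^*$ with the dual unit ball. Then $y\in K$ if and only if $h_j(y)\ge0$ for all $j$. Since $K$ is pointed, the $h_j$ separate points. Take $A=Q$, $Y=\ell^1$, $C=\ell^1_+$ and

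$$F(x,y)=\big(2^{-j}e^{h_j(x)}h_j(y-x)\big)_{j\ge1}.$$

The components of $D(x,y)$ are $2^{-j}(e^{h_j(x)}-e^{h_j(y)})(h_j(x)-h_j(y))$. Hence (A) holds, and $V(\mu)=\operatorname{Min}(Q(\mu),K)$.

(ii) Take $A=Q$, $Y=L^r\times\mathbb R$, $C=K\times\mathbb R_+$ and $T(x)d=(d,\int x^{r-1}d)$. The mapping $T$ is continuous. The first component of $D(x,y)$ vanishes, and the second is

$$\int(x^{r-1}-y^{r-1})(x-y)\ge\|x-y\|^r.$$

Thus (B) holds with $f_0=(h,1)$, where $h\in(L^r)^*$ is positive almost everywhere. Since $x^{r-1}\ge0$, we have $T(x)(y-x)\in-C\setminus\{0\}$ exactly when $y-x\in-K\setminus\{0\}$.

In both cases, Theorem 4.1 and Corollary 4.2 complete the proof. □

Part (i) also covers the efficient frontiers of convex vector optimization problems. Indeed, let $A$ satisfy (A1), and let $\psi(x,\mu)$ be continuous and $K$-convex in $x$, with values in a separable Banach space. The closed convex hull $Q(\mu)$ of $\psi(A(\mu),\mu)$ is compact and continuous in $\mu$. It is contained in $\psi(A(\mu),\mu)+K$, so it has the same efficient points as $\psi(A(\mu),\mu)$.

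Theorem 4.1 has a converse up to retraction. Call a set-valued mapping $\Phi$ a *retract* of $V$ if there are continuous mappings $i:\operatorname{graph}\Phi\to\operatorname{graph}V$ and $\rho:\operatorname{graph}V\to\operatorname{graph}\Phi$ that preserve $\mu$ and satisfy $\rho\circ i=\mathrm{id}$.

**Corollary 4.4.** *Let $\Phi$ be a set-valued mapping on $\Lambda$ whose graph is separable and completely metrizable. Then $\Phi$ has the extension property if and only if it is a retract of the efficient solution mapping of a system satisfying (A).*

*Proof.* The extension property passes to retracts, so one implication follows from Theorem 4.1.

For the other, let $A(\mu)=[0,1]^{\mathbb N}\subset\mathbb R^{\mathbb N}$ and $C=\ell^1_+$. Let $F$ have the components

$$2^{-j}x_j(y_j-x_j),\qquad 2^{-j}(x_j-1)(y_j-x_j),\qquad j\ge1.$$

Then (A) holds and $V(\mu)=(0,1)^{\mathbb N}$. Every separable completely metrizable space embeds as a closed subset of $(0,1)^{\mathbb N}$, see [7]. Let $e$ be such an embedding of $\operatorname{graph}\Phi$. Then $i(\mu,x)=(\mu,e(\mu,x))$ is a closed embedding into $\operatorname{graph}V$. The extension property of $\Phi$ extends $i^{-1}$ to the required mapping $\rho$. □

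**Remark 4.5.** Suppose that $X$ and $\Lambda$ are separable and metrizable. Then (A1)–(A4) give the extension property of $V$ for every closed convex pointed cone, even one without a base.

Indeed, each of the relations $F\notin-C$, $F\notin C$ and $D\neq0$ is certified near a given triple $(x,y,\mu)$ by a strict inequality for some $h\in C^*$. By the Lindelöf property, countably many functionals $h_j$ suffice for all triples. Put $m_j(\mu)=\max_{x,y\in A(\mu)}|h_j(F(x,y,\mu))|$, which is continuous. The system with components $2^{-j}h_j(F)/(1+m_j(\mu))$ satisfies (A) for the cone $\ell^1_+$ and has the same efficient solutions.

**Remark 4.6.** For monotone variational inequalities, (A4) is necessary if the conclusions are to hold for all segments as feasible sets and all linear perturbations. Let $X$ be locally convex, and let $T$ be $C$-monotone on $[a,b]$, with $a\ne b$ and $(T(b)-T(a))(b-a)=0$. By monotonicity and pointedness, $T(x)(b-a)$ is constant on $[a,b]$. Choose $u\in C\setminus\{0\}$ and $\ell\in X^*$ with $\ell(b-a)=1$. On $A(\mu)=[a,b]$, consider

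$$F(x,y,\mu)=T(x)(y-x)-T(a)(y-x)+\mu\,\ell(y-x)u,\qquad\mu\in\mathbb R.$$

Then $V(\mu)=\{a\}$ for $\mu>0$ and $V(\mu)=\{b\}$ for $\mu<0$. Thus $V$ has no continuous selection and is not l.s.c at $0$.

## 5 Upper Semicontinuity of the Efficient Solution Set

The proofs of upper semicontinuity in [4] apply the continuity of one mapping $V_{f'}$ along a net. However, the functional $f'$ depends on the index of that net. The following example shows that the conclusions of [4, Theorems 3.3 and 5.1–5.3] fail.

**Example 5.1.** Let $C=\mathbb R^2_+$, $\Lambda=[0,1]$, $A(\mu)=[-1,3]$ and

$$F(x,y,\mu)=\big((x-\mu)(y-x),\ (x-\mu-1)(y-x)\big).$$

Both components of $D$ equal $(x-y)^2$, so all hypotheses of those theorems hold. A point $x\le\mu$ is dominated by any $y>x$, and a point $x\ge\mu+1$ is dominated by any $y<x$. Every other point solves a strictly positive scalarization. Therefore

$$V(\mu)=V_G(\mu)=V_H(\mu)=V_S(\mu)=V_{c-B}(\mu)=(\mu,\mu+1).$$

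The open set $(0,1)$ contains $V(0)$, but it contains no $V(\mu)$ with $\mu>0$.

By Lemma 3.1(ii), the graph of $V$ is a $G_\delta$ subset of the graph of $A$. The improper part can be as irregular as this allows.

**Example 5.2.** Let $\Delta\subset\mathbb R^n$ be an $n$-simplex with vertices $a_0,\dots,a_n$, contained in the interior of a fixed closed ball $A$. Let $E=\bigcap_kU_k$, where the sets $U_k\subset\Lambda\times A$ are open and decreasing. Choose continuous functions $\rho_k:\Lambda\times A\to[0,1]$ that are positive exactly on $U_k$. For $C=\mathbb R^{n+1}_+$, define

$$F_i(x,y,\mu)=\langle x-a_i,y-x\rangle+c(x,y,\mu),$$

$$c(x,y,\mu)=\frac14\sum_{k\ge1}2^{-k}\rho_k(\mu,x)\Big[\|y-x\|-\frac1k\Big]_+^2.$$

Every component of $D$ is at least $\frac12\|x-y\|^2$, so the hypotheses of [4] hold.

If $f$ is the vector of barycentric coordinates of $x\in\Delta$, then $f(F(x,y,\mu))=c(x,y,\mu)\ge0$. Hence $V_0(\mu)=\operatorname{int}\Delta$, and $V(\mu)\subset\Delta$ by Corollary 4.2(iii).

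Let $x\in\partial\Delta$. If $(\mu,x)\in E$, then $c(x,y,\mu)>0$ for all $y\ne x$, so $x$ is efficient. Otherwise, $c(x,\cdot,\mu)$ vanishes near $x$. If $d$ is an inner normal to a facet containing $x$, then $F(x,x+td,\mu)\in-C\setminus\{0\}$ for small $t>0$. Thus

$$V(\mu)=\operatorname{int}\Delta\cup\{x\in\partial\Delta\mid(\mu,x)\in E\}.$$

For $n=2$, we may take as the boundary part the points of one edge with irrational coordinate. Then $V(\mu)$ is not $\sigma$-compact, and so it is not a continuous image of a $\sigma$-compact space.

Under (A), the mapping $V_W$ is always u.s.c with compact values. Indeed, since $A$ is l.s.c and $F$ is continuous, the graph of $V_W$ is closed in the graph of $A$, and $A$ is u.s.c with compact values. This leads to a corrected form of the theorems of [4].

**Proposition 5.3.** *Suppose that (A) holds and that $D(x,y,\mu)\in\operatorname{int}C$ for $x\ne y$. Then $V_W(\mu)=\operatorname{cl}V_0(\mu)$ for every $\mu$. The mapping $V_W$ is continuous, and every mapping $S$ in Theorem 4.1 is H-continuous.*

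*Proof.* Let $x\in V_W(\mu)$. Separating the convex set $F(x,A(\mu),\mu)+C$ from $-\operatorname{int}C$, we obtain $h\in C^*\setminus\{0\}$ with $g(x,h,\mu)=0$. Put $z_k=p(f_0+kh,\mu)$. By (3.1) and sublinearity,

$$k\,h(D(x,z_k,\mu))\le g(x,f_0+kh,\mu)\le g(x,f_0,\mu).$$

Since $h$ is positive on $\operatorname{int}C$, every cluster point of $\{z_k\}$ equals $x$. This proves $V_W(\mu)=\operatorname{cl}V_0(\mu)$.

As $V_0$ is l.s.c by Corollary 4.2(i), so is $V_W$. Thus $V_W$ is continuous. Since $S(\mu)$ is dense in $V_W(\mu)$ and $V_W$ is u.s.c, $S$ is H-u.s.c. It is H-l.s.c by Corollary 4.2(i). □

Finally, we determine when upper semicontinuity holds. Let $(A_0,F_0)$ be a system without parameter that satisfies (A), and denote its efficient and weak efficient solution sets by $V^0$ and $V_W^0$. An *admissible perturbation* of it is a system (PGS) satisfying (A) whose data at some $\mu_0$ are $(A_0,F_0)$.

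**Theorem 5.4.** *Let $X$ be normed, let $Y$ be a Banach space, and let $C-C=Y$. Suppose that $(A_0,F_0)$ satisfies (A).*

(i) *$V$ is u.s.c at $\mu_0$ for every admissible perturbation if and only if $V^0=V_W^0$.*

(ii) *$V$ is H-u.s.c at $\mu_0$ for every admissible perturbation if and only if $\operatorname{cl}V^0=V_W^0$.*

*In particular, if $\operatorname{int}C=\emptyset$ and $V^0$ is not dense in $A_0$, then both properties fail for some admissible perturbation.*

*Proof.* Sufficiency follows from $V(\mu)\subset V_W(\mu)$ and the upper semicontinuity of $V_W$.

For necessity, fix $x_0\in V_W^0$. Put $K=-F_0(x_0,A_0)$ and $L=K-C$. The set $K$ is compact, and $L$ is closed and convex and contains $0$. We claim that there is $u\in C$ such that

$$tu\notin L,\quad\forall t>0.\tag{5.1}$$

If $\operatorname{int}C\neq\emptyset$, any $u\in\operatorname{int}C$ works, because $x_0$ is weakly efficient.

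Let $\operatorname{int}C=\emptyset$, and suppose that the claim is false. Since $Y=C-C$ and $L-C=L$, the set $L$ is then absorbing. By Baire's theorem, it contains a ball of some radius $r>0$ about $0$. Cover $K$ by finitely many balls of radius $r/2$ with centers $k_i$. Using $Y=C-C$, choose $e\in C$ with $e-k_i\in C$ for all $i$. For every $f\in C^*$,

$$r\|f\|\le\sup_Lf=\max_Kf\le f(e)+\frac r2\|f\|.$$

Hence $f(e+y)\ge0$ for all $f\in C^*$ and $\|y\|\le r/2$. This means that $e\in\operatorname{int}C$, a contradiction. The claim is proved.

For $\mu\in[0,1]$, let $A(\mu)=A_0$ and

$$F(x,y,\mu)=F_0(x,y)+\mu\big(\|y-x_0\|-\|x-x_0\|\big)u.$$

This is an admissible perturbation with $\mu_0=0$. If $\mu>0$ and $y\ne x_0$, then $F(x_0,y,\mu)\in-C$ would give $\mu\|y-x_0\|u\in L$, contrary to (5.1). Thus $x_0\in V(\mu)$ for all $\mu>0$.

Upper semicontinuity at $0$ now forces $x_0\in V^0$, and Hausdorff upper semicontinuity forces $x_0\in\operatorname{cl}V^0$. Since $x_0\in V_W^0$ was arbitrary, and $V_W^0$ is closed and contains $V^0$, the proof is complete. □

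## References

[1] K.J. Arrow, E.W. Barankin and D. Blackwell, Admissible points of convex sets, in *Contributions to the Theory of Games II*, Princeton University Press, Princeton, 1953, pp. 87–91.

[2] H.P. Benson, Existence of efficient solutions for vector maximization problems, *J. Optim. Theory Appl.* 26 (1978) 569–580.

[3] C. Berge, *Topological Spaces*, Oliver and Boyd, London, 1963.

[4] C.R. Chen and S.J. Li, On the solution continuity of parametric generalized systems, *Pac. J. Optim.* 6 (2010) 141–151.

[5] C.R. Chen, S.J. Li and K.L. Teo, Solution semicontinuity of parametric generalized vector equilibrium problems, *J. Global Optim.* 45 (2009) 309–318.

[6] J. Dugundji, An extension of Tietze's theorem, *Pacific J. Math.* 1 (1951) 353–367.

[7] R. Engelking, *General Topology*, Heldermann, Berlin, 1989.

[8] K. Fan, Minimax theorems, *Proc. Nat. Acad. Sci. U.S.A.* 39 (1953) 42–47.

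[9] K. Fan, A minimax inequality and applications, in *Inequalities III*, Academic Press, New York, 1972, pp. 103–113.

[10] X.H. Gong, Connectedness of the solution sets and scalarization for vector equilibrium problems, *J. Optim. Theory Appl.* 133 (2007) 151–161.

[11] X.H. Gong, Continuity of the solution set to parametric weak vector equilibrium problems, *J. Optim. Theory Appl.* 139 (2008) 35–46.

[12] X.H. Gong and J.C. Yao, Connectedness of the set of efficient solutions for generalized systems, *J. Optim. Theory Appl.* 138 (2008) 189–196.

[13] X.H. Gong and J.C. Yao, Lower semicontinuity of the set of efficient solutions for generalized systems, *J. Optim. Theory Appl.* 138 (2008) 197–205.

[14] N. Hamada, K. Hayano, S. Ichiki, Y. Kabata and H. Teramoto, Topology of Pareto sets of strongly convex problems, *SIAM J. Optim.* 30 (2020) 2659–2686.

[15] P. Hartman and G. Stampacchia, On some non-linear elliptic differential-functional equations, *Acta Math.* 115 (1966) 271–310.

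[16] S.T. Hu, *Theory of Retracts*, Wayne State University Press, Detroit, 1965.

[17] G.M. Lee, D.S. Kim, B.S. Lee and N.D. Yen, Vector variational inequality as a tool for studying vector optimization problems, *Nonlinear Anal.* 34 (1998) 745–765.

[18] S.J. Li and Z.M. Fang, Lower semicontinuity of the solution mappings to a parametric generalized Ky Fan inequality, *J. Optim. Theory Appl.* 147 (2010) 507–515.

[19] D.T. Luc, Contractibility of efficient point sets in normed spaces, *Nonlinear Anal.* 15 (1990) 527–535.

[20] E.K. Makarov and N.N. Rachkovski, Efficient sets of convex compacta are arcwise connected, *J. Optim. Theory Appl.* 110 (2001) 159–172.

[21] E. Michael, Continuous selections I, *Ann. of Math.* 63 (1956) 361–382.

[22] B. Peleg, Topological properties of the efficient point set, *Proc. Amer. Math. Soc.* 35 (1972) 531–536.

[23] E.V. Shchepin, Topology of limit spaces of uncountable inverse spectra, *Russian Math. Surveys* 31 (1976), no. 5, 155–191.

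[24] W.Y. Zhang, Z.M. Fang and Y. Zhang, A note on the lower semicontinuity of efficient solutions for parametric vector equilibrium problems, *Appl. Math. Lett.* 26 (2013) 469–472.
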